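# LangevinSQ: A Polynomial-Time Statistical Query Simulator for Differentially Private Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentially private training adds Gaussian noise to sums of per-example gradients and reuses the same examples for many steps. Such algorithms can implement every efficient statistical query (SQ) algorithm. Whether the converse holds has been open, because the added noise can be far smaller than the sampling error. In this work, we introduce LangevinSQ, which reproduces the entire training transcript from statistical queries in **polynomial time**. It applies to any architecture and any number of epochs under the standard $(\varepsilon,\delta)$ calibration with constant $\varepsilon$ and negligible $\delta$, provided no amplification by subsampling is claimed. The simulator constructs no synthetic examples. It predicts each noisy sum with a Langevin chain driven by imaginary noise, whose correctness we prove. Consequently, whatever these algorithms learn efficiently can also be learned efficiently with local privacy, replicably, and under random classification noise.

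## 1 Introduction

Gradient perturbation is the main tool for training models with Differential Privacy (DP). Full-batch noisy gradient descent, DP-SGD (Abadi et al., 2016) and DP-FTRL (Kairouz et al., 2021) all access the data through adaptively chosen sums with Gaussian noise. This interface goes back to the SuLQ framework of Blum et al. (2005), who showed that it can run any algorithm in the SQ model of Kearns (1998).

General private algorithms are stronger than SQ algorithms, since they learn parities in polynomial time (Kasiviswanathan et al., 2011). Gradient descent with precise gradients is also stronger. It is known to reduce efficiently to SQ when its errors exceed the sampling error, of order $1/\sqrt n$ for $n$ examples (Abbe et al., 2021). Private training can operate well below that level, because $T$ full-batch steps need noise of only about $\sqrt T/n$. This raises the question of whether efficient training with Gaussian noise can do anything that efficient SQ algorithms cannot.

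Two obstacles stand in the way of a simulation. First, the answers reveal the fluctuations of one particular sample, and later answers must be consistent with them. Second, the natural way to stay consistent is to fit synthetic examples, for instance by multiplicative weights (Hardt and Rothblum, 2010). That takes exponential time, and accurate private synthetic data is cryptographically hard to produce in general (Ullman and Vadhan, 2011).

In this work, we propose LangevinSQ, a simulator that replaces the unseen sample by a single complex vector. We prove that its output is close in total variation to the real transcript and that it runs in polynomial time. To our knowledge, no polynomial-time simulation was known in this setting. The time bound is essential to our applications. It yields efficient noise-tolerant and replicable learners, and it gives a hardness result for a class on which no bound on the number of queries can give one.

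## 2 Backgrounds

This section defines the two models that we compare. Standard tools are collected in Appendix A, and earlier work is discussed in Appendix C.

### 2.1 Statistical Query Learning

Let $D$ be an unknown distribution on a domain $\mathcal X$. An **SQ oracle with tolerance $\tau$** receives a function $g:\mathcal X\to[-1,1]$ and returns any number within $\tau$ of $\mathbb E_Dg$. Its errors may be adversarial. An SQ algorithm is *efficient* if its running time, the time to evaluate each query, and $1/\tau$ are polynomial.

### 2.2 Private Training with Gaussian Noise

**Definition 1 (Gaussian-Sum Algorithm).** Let $x_1,\dots,x_n$ be independent draws from $D$. The algorithm has a random seed $\omega$. In round $j=1,\dots,N$ it uses $\omega,y_1,\dots,y_{j-1}$ to choose functions $\phi_{1j},\dots,\phi_{nj}:\mathcal X\to\mathbb R$, and receives
$$y_j=\sum_{i=1}^n\phi_{ij}(x_i)+z_j,$$
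where the $z_j$ are independent standard Gaussians. It has *budget* $\mu$ if $\sum_j\phi_{ij}(x)^2\le\mu^2$ for every $i$, $x$, seed and answer sequence. Its *transcript* is $(\omega,y_1,\dots,y_N)$.

**Examples.** A vector query is a sequence of scalar queries, so $T$ steps with $p$ parameters give $N=Tp$. DP-SGD with noise multiplier $\sigma$, using each example at most $e$ times, has $\mu=\sqrt e/\sigma$. Its batches are part of the seed. DP-FTRL fits the definition because it adds independent Gaussian noise to linear combinations of past gradient sums.

**Calibration.** The usual calibration for $(\varepsilon,\delta)$-DP takes $\mu=O(\varepsilon/\sqrt{\ln(1/\delta)})$ (Dwork and Roth, 2014). For simulation error $\alpha$ and an absolute constant $c>0$, we require
$$\mu^2\le \frac{c}{\ln(2nN/\alpha)}.\tag{1}$$
Thus (1) holds when $\delta\le(2nN/\alpha)^{-C\varepsilon^2}$. In particular, it holds asymptotically for polynomial-size algorithms with constant $\varepsilon$, negligible $\delta$ and inverse-polynomial $\alpha$.

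## 3 Simulation by Complex Langevin Dynamics (LangevinSQ)

We first present the algorithm and its guarantee. We then analyze its Langevin chain when each example comes from a finite list, and finally pass to an arbitrary distribution. All proofs are in Appendix B.

Throughout, $C$ denotes absolute constants, $\mathbf i=\sqrt{-1}$, and $\zeta\cdot v=\sum_l\zeta_lv_l$ involves no conjugation. Fix a large constant $\Lambda_0$ and a small constant $c_0$. For an integer $\Lambda\ge\Lambda_0$, assume $n,m\le\Lambda$ and $\mu^2\le c_0/\ln\Lambda$, and set
$$r=\tfrac1{20},\qquad h=\tau=\Lambda^{-16},\qquad L=\Lambda^{17},\qquad M=\Lambda^{32}.$$
We choose $c_0$ so that $\mu\le r/6$ and
$$\eta:=2(2L+1)\,nM\,e^{-r^2/(512\mu^2)}\le\Lambda^{-50}.\tag{2}$$

### 3.1 Proposed Algorithm

Suppose the answers $y\in\mathbb R^m$ have been released. Put $v_i=(\phi_{i1},\dots,\phi_{im})$, so that $|v_i(x)|\le\mu$. We want the conditional mean of a new sum $\sum_iu_i(x_i)$, where $|u_i|\le1$.

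For distributions $P_1,\dots,P_n$ and $\zeta\in\mathbb C^m$, define
$$A_i[g](\zeta)=\frac{\mathbb E_{P_i}[g\,e^{\zeta\cdot v_i}]}{\mathbb E_{P_i}[e^{\zeta\cdot v_i}]},\qquad b(\zeta)=\zeta-y+\sum_iA_i[v_i](\zeta),\qquad U(\zeta)=\sum_iA_i[u_i](\zeta).$$
Let $V$ be the set of values of the $v_i$ on the supports of the $P_i$. These functions are well behaved on the convex *tube*
$$\mathcal T=\{\zeta:\ |\operatorname{Im}\zeta\cdot v|\le r\text{ for all }v\in V\}.$$

The algorithm uses truncated versions that are defined everywhere. For a complex function $f$, write $f^\circ=f-\mathbb Ef$. Let $s$ be the pointwise projection of $f^\circ$ onto the disc of radius $r$, and put
$$W(f)=f^\circ-s^\circ+\frac{e^s}{\mathbb Ee^s},\qquad \tilde A_i[g](\zeta)=\mathbb E\big[g\,W(\zeta\cdot v_i)\big],$$
with all expectations under $P_i$. Define $\tilde b$ and $\tilde U$ by replacing $A_i$ with $\tilde A_i$.

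**Lemma 1 (Contraction).**

1. On $\mathbb C^m$, the map $\zeta\mapsto\zeta-h\tilde b(\zeta)$ is $(1-h/2)$-Lipschitz and $\tilde U$ is $\Lambda$-Lipschitz.
2. On $\mathcal T$, the same holds for $b$ and $U$. For $|g|\le1$, the function $A_i[g]$ is bounded by $2$ and $2\mu$-Lipschitz on $\mathcal T$, and holomorphic in its interior.
3. If $|\zeta\cdot v|\le r/2$ for all $v\in V$, then $\tilde b(\zeta)=b(\zeta)$ and $\tilde U(\zeta)=U(\zeta)$.

**Lemma 2 (Evaluation).** Let $|g|\le1$ and $P_i=D$. Then $\tilde A_i[g](\zeta)$ can be computed to error $C\tau(1+|\zeta|)$ with twelve statistical queries. Replacing $D$ by the uniform distribution on one fixed point and $M-1$ independent draws from $D$ changes the value by at most $C\tau(1+|\zeta|)$ in root mean square.

---

**Algorithm 1: LangevinSQ**

**Input:** a Gaussian-sum algorithm, an error $\alpha$, and an SQ oracle for $D$.

1. Set $K=\lceil16Nn^4/\alpha^2\rceil$ and $\Lambda=\max(\Lambda_0,NK)$.
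2. *Refine* the algorithm. It now asks each query $K$ times, scaled by $K^{-1/2}$, and uses $K^{-1/2}$ times the sum of the replies as its answer.
3. Draw the seed. In each round $j=1,\dots,NK$ of the refined algorithm:
   - Compute $\hat\nu$ by **Predict**, with $m=j-1$, $u_i=\phi_{ij}$ and $P_i=D$.
   - Clip $\hat\nu$ to $[-n/\sqrt K,\,n/\sqrt K]$, add a fresh standard Gaussian, and release the result as $y_j$.

**Predict** returns the average of $\Lambda^6$ runs of the following procedure, evaluating $\tilde b$ and $\tilde U$ by Lemma 2.

1. Start at $\zeta=y$.
2. Repeat $L$ times: $\zeta\leftarrow\zeta-h\tilde b(\zeta)+\mathbf i\sqrt{2h}\,G$, with fresh $G\sim\mathcal N(0,I_m)$.
3. Output $X=\operatorname{Re}\tilde U(\zeta)$, clipped to $[-2n,2n]$.

---

**Theorem 1 (Polynomial-Time Simulation).** There is an absolute constant $c>0$ with the following property. Let $\alpha\in(0,1)$, and let a Gaussian-sum algorithm satisfy (1). Suppose it runs in time $t$ and each $\phi_{ij}$ can be evaluated in time $t$. For every $D$ and every valid oracle, the transcript produced by LangevinSQ is within total variation distance $\alpha$ of the real transcript. The number of queries and $1/\tau$ are $\mathrm{poly}(n,N,1/\alpha)$. The running time and the evaluation time of each query are $\mathrm{poly}(n,N,t,1/\alpha)$.

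### 3.2 Accuracy of the Chain on Finite Lists

Suppose each $P_i$ is uniform on a list of $M$ points. Identify the list with $[M]$, and write $v_{iq}$ for the value of $v_i$ at entry $q$. For any $y\in\mathbb R^m$, the posterior of the indices $J\in[M]^n$ is
$$\pi(J)\propto e^{-|Z_J|^2/2},\qquad Z_J=y-\sum_iv_{iJ_i}.\tag{3}$$
For the analysis only, we start a chain at
$$\zeta_0=Z_J+\mathbf iG_0,\qquad J\sim\pi,\quad G_0\sim\mathcal N(0,I_m)\text{ independent}.$$
This law need not be stationary. We show, however, that holomorphic functions can barely detect its evolution.

Call a closed set $E\subset\mathbb C^m$ *safe* if its open $3$-neighborhood lies in $\mathcal T$. We write $\mathbf 1_E$ for the indicator of $\zeta_0\in E$.

**Lemma 3 (Integration by Parts).** Let $E$ be safe and $\vartheta=\Pr(\zeta_0\notin E)$. Let $F$ be holomorphic with $|F|\le1$ on the $3$-neighborhood of $E$. For all $i$, $l$ and $g:[M]\to[-1,1]$,
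$$\big|\mathbb E\big[\mathbf 1_E\,F(\zeta_0)\big(g(J_i)-A_i[g](\zeta_0)\big)\big]\big|\le C\vartheta,\tag{4}$$
$$\big|\mathbb E\big[\mathbf 1_E\,(\partial_lF+b_lF)(\zeta_0)\big]\big|\le C\Lambda\sqrt\vartheta.\tag{5}$$

Let $\Pi$ be the Euclidean projection onto $\mathcal T$, which changes only the imaginary part. With independent standard Gaussian vectors $G_k$, define
$$\Gamma_G(\zeta)=\Pi\zeta-h\,b(\Pi\zeta)+\mathbf i\sqrt{2h}\,G,\qquad \zeta_k=\Gamma_{G_k}(\zeta_{k-1}).$$

**Lemma 4 (Invariance).** Let $F:\mathcal T\to\mathbb C$ be $1$-Lipschitz, and holomorphic in the interior of $\mathcal T$. For $k\le2L$,
$$|\mathbb EF(\Pi\zeta_k)-\mathbb EF(\Pi\zeta_0)|\le C\Lambda^{-4}.$$

Since the chain also forgets its starting point, we can compute posterior means without sampling from the posterior.

**Theorem 2.** Suppose $|\mathbb E_\pi[Z_J]\cdot v|\le r/8$ for all $v\in V$. One run of Predict, with exact averages over the lists, satisfies
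$$\Big|\mathbb EX-\mathbb E_\pi\sum_iu_i(J_i)\Big|\le C\Lambda^{-3}.$$

### 3.3 Prediction from Population Statistics

To treat a general $D$, we hide each true example in a list of independent decoys. The lists appear only in the proof. The hypothesis of Theorem 2 then holds with high probability, however the queries were chosen.

**Theorem 3.** Let $(\omega,y)$ be the seed and first $m$ answers of a real execution with budget $\mu$. Let $u_1,\dots,u_n:\mathcal X\to[-1,1]$ be determined by $(\omega,y)$, and set $\nu=\mathbb E[\sum_iu_i(x_i)\mid\omega,y]$. There is a function $\Xi$ of $\omega$, $y$ and the Gaussians drawn by Predict such that $\mathbb E\,\Xi^2\le\Lambda^{-2}$ and $|\hat\nu-\nu|\le\Xi$ for every valid oracle.

## 4 Consequences for Private Learning

A *statistical task* specifies a set of acceptable outputs for each admissible distribution. PAC learning is an example.

**Corollary 1.** Suppose a polynomial-time Gaussian-sum algorithm satisfying (1), with $1/\alpha$ polynomial, solves a statistical task with probability $1-\beta$. Then each of the following solves it in polynomial time with probability at least $1-\beta-2\alpha$:

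1. an SQ algorithm;
2. a locally private protocol, for any inverse-polynomial privacy parameter;
3. a replicable algorithm, for any inverse-polynomial replicability error;
4. for binary labels, an algorithm whose labels are flipped independently at a known rate $\lambda\le\frac12-\frac1{\mathrm{poly}}$.

Conversely, every efficient SQ algorithm can be implemented, up to failure probability $\alpha$, by a polynomial-time Gaussian-sum algorithm satisfying (1).

The next result shows that Theorem 1 gives limitations that counting queries cannot detect.

**Corollary 2.** If one-way permutations exist, there is a concept class with size parameter $d$ that has the following properties under the uniform distribution.

1. With unbounded time, $d$ statistical queries of tolerance $1/(8d)$ identify the target.
2. It is learnable in polynomial time with pure DP.
3. No polynomial-time Gaussian-sum algorithm satisfying (1) with $\alpha=1/6$ outputs, for every target, a circuit of error at most $1/8$ with probability at least $2/3$.

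## 5 Conclusion

We showed that, under condition (1), adaptively composed Gaussian sums and statistical queries have the same power in polynomial time. The result is asymptotic, and our constants and exponents are far from practical. We do not cover larger budgets, including those that are private only through amplification by subsampling. Polynomial-time simulation in that range remains open.

# Supplementary Materials

## A Additional Backgrounds

**Gaussian Concentration** (Boucheron et al., 2013). If $f$ is a real $\ell$-Lipschitz function of a standard Gaussian vector, then $\operatorname{Var}f\le\ell^2$ and $\Pr(|f-\mathbb Ef|>a)\le2e^{-a^2/(2\ell^2)}$.

**Heavy Fourier Coefficients** (Goldreich and Levin, 1989). Given evaluation access to $g:\{0,1\}^d\to[-1,1]$, one can find in time $\mathrm{poly}(d,1/a)$ a list that, with probability $1-2^{-d}$, contains every $s$ with $|\mathbb E_x[g(x)(-1)^{s\cdot x}]|\ge a$.

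**Replicable Queries** (Impagliazzo et al., 2022). A statistical query can be answered to tolerance $\tau$, with failure probability $\beta$, using $\mathrm{poly}(1/\tau,1/\rho,1/\beta)$ samples and time. Two executions with shared coins and independent samples return the same answer with probability at least $1-\rho$.

**Arithmetic.** We write the proofs with exact real arithmetic and exact Gaussians. If the simulated algorithm reads each answer to polynomially many bits, polynomial precision also suffices for the simulator. Rounding inside Predict is an exponentially small perturbation in (10) below. Each released answer has a bounded density, so the bits that are read change with exponentially small probability.

## B Proofs

### Proof of Lemma 1

Fix a probability measure and write $\|\cdot\|$ for its $L^2$ norm. Let $|s|\le r$ and $w=e^s/\mathbb Ee^s$. Then
$$|w-1|\le\frac{2(e^r-1)}{2-e^r}\le\frac18.$$
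The derivative of $w$ in a direction $\psi$ is $w(\psi-\mathbb E[w\psi])$, which has mean zero. Since $\mathbb Ew=1$,
$$\big\|w(\psi-\mathbb E[w\psi])-\psi^\circ\big\|=\big\|(w-1)\psi^\circ-w\,\mathbb E[(w-1)\psi^\circ]\big\|\le\tfrac12\|\psi^\circ\|.\tag{6}$$

*Part 1.* By (6), the map $s\mapsto e^s/\mathbb Ee^s-s^\circ$ is $\frac12$-Lipschitz on the convex set $\{|s|\le r\}$. Projection onto the disc is $1$-Lipschitz. Hence $W(f)-W(f')$ has mean zero and lies within $\frac12\|(f-f')^\circ\|$ of $(f-f')^\circ$. It follows that
$$\operatorname{Re}\mathbb E\big[(W(f)-W(f'))\overline{(f-f')}\big]\ge0,\qquad\|W(f)-W(f')\|\le2\|f-f'\|.$$
Take $f=\zeta\cdot v_i$ and $f'=\zeta'\cdot v_i$, and sum over $i$. This gives
$$\operatorname{Re}\big[(\tilde b(\zeta)-\tilde b(\zeta'))\cdot\overline{(\zeta-\zeta')}\big]\ge|\zeta-\zeta'|^2.$$
The Lipschitz constants of $\tilde b$ and $\tilde U$ are at most $1+2n\mu^2\le\Lambda$ and $2n\mu\le\Lambda$. The squared Lipschitz constant of $\zeta-h\tilde b(\zeta)$ is therefore at most $1-2h+h^2\Lambda^2\le(1-h/2)^2$.

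*Part 2.* For $\zeta\in\mathcal T$, let $Q$ be $P_i$ tilted by $e^{\operatorname{Re}\zeta\cdot v_i}$. Form $w$ under $Q$ from $s=\mathbf i\operatorname{Im}\zeta\cdot v_i$. The denominator is nonzero, so $A_i[g]$ is holomorphic, and $A_i[g]=\mathbb E_Q[gw]$ has modulus at most $2$. Its derivative in a direction $a\in\mathbb C^m$ is $\mathbb E_Q[g\,w(\psi-\mathbb E_Q[w\psi])]$ with $\psi=a\cdot v_i$. By (6), this has modulus at most $2\mu|a|$. Both bounds also apply to vector-valued $g$.

For $g=v_i$, (6) also shows that the product of the derivative with $\bar a$ has nonnegative real part. Integrating along segments in $\mathcal T$ gives the same monotonicity and Lipschitz bounds as in Part 1.

*Part 3.* Here $f=\zeta\cdot v_i$ satisfies $|f^\circ|\le r$. So $s=f^\circ$ and $W(f)=e^f/\mathbb Ee^f$. ∎

### Proof of Lemma 2

With $f=\zeta\cdot v_i$,
$$\tilde A_i[g]=\mathbb E[g(f-s)]+(\mathbb Es-\mathbb Ef)\,\mathbb Eg+\frac{\mathbb E[ge^s]}{\mathbb Ee^s}.$$
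First estimate $\mathbb Ef$. Form $s$ from that estimate, and then estimate the other five averages. The integrands $f$ and $g(f-s)$ are bounded by $1+|\zeta|$, and the others by $2$. After rescaling, each average takes two real queries.

The error in $\mathbb Ef$ is at most $C\tau(1+|\zeta|)$, and it changes $s$ pointwise by no more than that. We always have $|s|\le r$, so the estimated denominator has modulus at least $0.9$. The only factor that can be large is $\mathbb Es-\mathbb Ef$, and it multiplies $\mathbb Eg$, whose error is $C\tau$. The total error is at most $C\tau(1+|\zeta|)$.

For a list, consider the six rescaled integrands with $s$ formed under $D$. Their list averages have root mean square error at most $C/\sqrt M=C\tau$. Forming $s$ with the list mean instead changes it pointwise by at most the error in $\mathbb Ef$. The same calculation applies. ∎

### Proof of Theorem 1

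We use Theorem 3, which is proved below without Theorem 1. Refinement preserves both the budget and the law of the original transcript. Since $\ln\Lambda\le C\ln(2nN/\alpha)$, condition (1) gives $\mu^2\le c_0/\ln\Lambda$ for small enough $c$.

Fix a round of the refined algorithm and condition on the real history. The noiseless sum $S$ has mean $\nu$ and satisfies $|S|\le B:=n/\sqrt K\le1/4$. Let $S'$ be a conditionally independent copy of $S$. For $|a|\le B$, bound KL by $\chi^2$ and use $e^x\le1+x+x^2$ on $[-1,1]$:
$$\mathrm{KL}\big(\mathrm{Law}(S+z)\,\|\,\mathcal N(a,1)\big)\le\mathbb Ee^{(S-a)(S'-a)}-1\le(\nu-a)^2+16B^4.$$

Given the same history, the simulated answer is a mixture of such Gaussians. Clipping does not increase the error, so their means satisfy $|a-\nu|\le\Xi$, whatever the state of the oracle. By convexity of KL, the chain rule and Theorem 3,
$$\mathrm{KL}(\text{real}\,\|\,\text{simulated})\le NK\big(\Lambda^{-2}+16n^4/K^2\big)\le2\alpha^2.$$
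Pinsker's inequality gives total variation at most $\alpha$.

There are at most $\Lambda$ rounds, $\Lambda^6$ runs per round, $L$ steps per run and $C\Lambda^2$ queries per step. Evaluating a query requires at most $N$ of the original functions $\phi_{ij}$ and $O(\Lambda)$ further operations. ∎

### Proof of Lemma 3

Let $\chi(\zeta)=\min\{1,(2-\operatorname{dist}(\zeta,E))_+\}$ and $f=\chi F$, extended by zero. Cauchy's estimate gives $|\nabla F|\le1$ within distance $2$ of $E$. So $f$ is bounded by $1$, globally $2$-Lipschitz, and holomorphic on the open $1$-neighborhood of $E$.

*Proof of (4).* For $q\in[M]$, set $f_q=f\cdot(g(q)-A_i[g])$. By Lemma 1, $f_q$ is bounded by $3$, is $C$-Lipschitz, and is holomorphic on the same neighborhood. The definition of $A_i[g]$ gives
$$\sum_qe^{\zeta\cdot v_{iq}}f_q(\zeta)=0\quad\text{for all }\zeta.\tag{7}$$

For real $z,v$ with $|v|\le\mu$ and $\theta\in[0,1]$, put
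$$H(\theta)=\mathbb E\big[f_q(z+\theta v+\mathbf iG_0)\,e^{\mathbf i\theta G_0\cdot v+\theta^2|v|^2/2}\big].$$
Let $D_a$ denote the real directional derivative along $a$. Gaussian integration by parts gives, for almost every $\theta$,
$$H'(\theta)=\mathbb E\big[(D_vf_q+\mathbf iD_{\mathbf iv}f_q)(z+\theta v+\mathbf iG_0)\,e^{\mathbf i\theta G_0\cdot v+\theta^2|v|^2/2}\big].$$
By the Cauchy–Riemann equations, the integrand vanishes whenever $z+\mathbf iG_0\in E$. Thus
$$|H(1)-H(0)|\le C\Pr(z+\mathbf iG_0\notin E).$$

Apply this with $z=Z_J$, $q=J_i$ and $v=v_{iJ_i}$, and average over $\pi$. The vector $Z'=Z_J+v$ does not depend on $J_i$, and
$$e^{-|Z_J|^2/2}\,e^{\mathbf iG_0\cdot v+|v|^2/2}=e^{-|Z'|^2/2}\,e^{(Z'+\mathbf iG_0)\cdot v}.$$
Summing over $J_i$ with the other indices fixed, (7) shows that the average of $H(1)$ is exactly zero. Hence $|\mathbb Ef_{J_i}(\zeta_0)|\le C\vartheta$. Removing the event $\zeta_0\notin E$ costs at most $3\vartheta$.

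*Proof of (5).* On $E$,
$$b_l(\zeta_0)=\mathbf iG_{0,l}-\sum_i\big(v_{iJ_i}-A_i[v_i](\zeta_0)\big)_l.$$
By (4), the sum contributes at most $Cn\vartheta$. Gaussian integration by parts gives
$$\mathbb E[\mathbf iG_{0,l}f(\zeta_0)]=-\mathbb E[\mathbf 1_E\,\partial_lF(\zeta_0)]+O(\vartheta).$$
Replacing $f$ by $\mathbf 1_EF$ on the left costs at most $\sqrt\vartheta$, by Cauchy–Schwarz. ∎

### Proof of Lemma 4

**The chain stays in the tube.** Each $\Gamma_G$ is $(1-h/2)$-Lipschitz. Fix the real part of $\zeta_0$. Then $\zeta_k$ is a Lipschitz function of $(G_0,\dots,G_k)$ with constant at most
$$\Big(1+2h\sum_{a\ge0}(1-h/2)^{2a}\Big)^{1/2}\le2.\tag{8}$$
Negating all the Gaussians conjugates $\zeta_k$, so $\mathbb E\operatorname{Im}\zeta_k=0$. Gaussian concentration, $|V|\le nM$ and (2) give
$$\Pr\big(\exists k\le2L,\ v\in V:\ |\operatorname{Im}\zeta_k\cdot v|>r/8\big)\le\eta.\tag{9}$$
This holds for every value of $\operatorname{Re}\zeta_0$, so we need no concentration property of $\pi$.

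**Reduction to one step.** Fix $1\le k\le2L$ and set
$$g=F\circ\Pi\circ\Gamma_{G_k}\circ\dots\circ\Gamma_{G_2}.$$
The noises are i.i.d., so
$$\mathbb EF(\Pi\zeta_k)-\mathbb EF(\Pi\zeta_{k-1})=\mathbb E[g(\zeta_0+\Delta)-g(\zeta_0)],\qquad\Delta=\Gamma_{G_1}(\zeta_0)-\zeta_0.$$

Condition on $G_2,\dots,G_k$. The function $g$ is $1$-Lipschitz. Let $E$ be the set of points that lie in $\frac12\mathcal T$ together with all their successive images under $\Gamma_{G_2},\dots,\Gamma_{G_k}$. The maps contract and $3\mu\le r/2$. Hence a trajectory starting at distance less than $3$ from $E$ stays in the interior of $\mathcal T$. So $E$ is safe, and $g$ is holomorphic on its $3$-neighborhood. By (9), $\vartheta=\Pr(\zeta_0\notin E)$ has mean at most $\eta$ over $G_2,\dots,G_k$.

**One step.** We have $|b(\Pi\zeta_0)|\le3n\mu+|G_0|$ and $|\Pi\zeta_0-\zeta_0|\le|G_0|$. Thus $\mathbb E|\Delta|^2\le C\Lambda^2$, and the event $\zeta_0\notin E$ contributes at most $C\Lambda\sqrt\vartheta$.

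If $\zeta_0\in E$, then $\Delta=-hb(\zeta_0)+\mathbf i\sqrt{2h}\,G_1$ and
$$\big|g(\zeta_0+\Delta)-g(\zeta_0)-\nabla g\cdot\Delta-\tfrac12\Delta\cdot\nabla^2g\,\Delta\big|\le C|\Delta|^3.$$
For $|\Delta|\le1$ this follows from Cauchy's estimates on the complex line in direction $\Delta$. For $|\Delta|>1$ it follows from the Lipschitz bound and $\|\nabla^2g(\zeta_0)\|\le C$. Averaging over $G_1$ and $\zeta_0$, the event $\zeta_0\in E$ contributes
$$-h\sum_l\mathbb E\big[\mathbf 1_E\,(b_l\,\partial_lg+\partial_l^2g)(\zeta_0)\big]+O(\Lambda^3h^{3/2}).$$

Apply (5) to each $\partial_lg$, and then average over $G_2,\dots,G_k$ using Jensen's inequality. One step changes the expectation by at most $C(\Lambda^2\sqrt\eta+\Lambda^3h^{3/2})\le C\Lambda^{-21}$. Summing over at most $2\Lambda^{17}$ steps proves the lemma. ∎

### Proof of Theorem 2

Write $\nu_\pi=\mathbb E_\pi\sum_iu_i(J_i)$. Apply (4) with $E=\frac12\mathcal T$ and $F=1$, and use (9) and $|U|\le2n$. This gives $|\mathbb EU(\Pi\zeta_0)-\nu_\pi|\le Cn\eta$. Lemma 4 for $U/\Lambda$ then gives
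$$|\mathbb EU(\Pi\zeta_{2L})-\nu_\pi|\le C\Lambda^{-3}.$$
Lemma 4 for $F(\zeta)=\zeta\cdot v$ gives $|\mathbb E\operatorname{Re}\zeta_k\cdot v|\le r/8+C\Lambda^{-4}$ for all $v\in V$.

Let $\zeta'_k$ be the chain with the same noises, started at $y+\mathbf iG_0$. For $L\le k\le2L$ we have $|\zeta_k-\zeta'_k|\le n\mu e^{-\Lambda/2}$. Therefore
$$|\mathbb EU(\Pi\zeta'_{2L})-\nu_\pi|\le C\Lambda^{-3},\qquad|\mathbb E\operatorname{Re}\zeta'_k\cdot v|\le r/4.$$
The chain $\zeta'$ is a function of Gaussians alone, so (8) gives concentration for its real part as well. With probability at least $1-2\eta$,
$$|\zeta'_k\cdot v|\le r/4+r/8+r/8=r/2\qquad\text{for all }v\in V,\ L\le k\le2L.$$
On this event, part 3 of Lemma 1 shows that the last $L$ steps of $\zeta'$ are steps of Predict.

Drive Predict with $G_{L+1},\dots,G_{2L}$. On the same event, contraction gives
$$|X-\operatorname{Re}U(\Pi\zeta'_{2L})|\le\Lambda e^{-\Lambda/2}\,|\zeta'_L-y|.$$
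Off the event, the left side is at most $4n$. Finally, the recursion gives $|\operatorname{Re}\zeta'_k-y|\le2n\mu$ by induction, and (8) gives $\mathbb E|\operatorname{Im}\zeta'_L|^2\le4m$. Taking expectations completes the proof. ∎

### Proof of Theorem 3

Here $\|\cdot\|_2$ denotes the root mean square over all randomness.

**Lists.** For each $i$, place $x_i$ at a uniform position $J_i$ in a list of length $M$. Fill the other positions with independent draws from $D$. The lists are then independent of $J$. The queries are determined by $(\omega,y)$, so the conditional law of $J$ given $(\omega,y,\text{lists})$ is (3). Moreover, $Z_J$ equals the true noise $z=(z_1,\dots,z_m)$.

Fix a list entry $x$ and put $v=v_i(x)$. Each $\phi_{ij}(x)$ is determined before $z_j$ is drawn. The exponential martingale and the budget therefore give $\mathbb Ee^{\lambda z\cdot v}\le e^{\lambda^2\mu^2/2}$ for all real $\lambda$. Since $v$ is determined by $(\omega,y,\text{lists})$, conditional Jensen gives the same bound for $\mathbb E_\pi[Z_J]\cdot v$. The hypothesis of Theorem 2 thus fails with probability at most $2nMe^{-r^2/(128\mu^2)}\le\eta$.

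Let $\hat\nu^{\rm list}$ and $\hat\nu^D$ be the outputs of Predict with exact list averages and exact $D$-averages. Both use the same Gaussians as $\hat\nu$. Theorem 2 and averaging over $\Lambda^6$ runs give
$$\|\hat\nu^{\rm list}-\nu_\pi\|_2\le C\Lambda^{-3}+2n\Lambda^{-3}+3n\sqrt\eta\le C\Lambda^{-2}.$$

**Perturbations.** Suppose the drift of a run is perturbed by $e_a$ at step $a$. By Lemma 1, after $k$ steps the run has moved by at most
$$h\sum_{a<k}(1-h/2)^{k-1-a}|e_a|.\tag{10}$$
The weights in this sum total at most $2$.

Let $R$ be one plus the largest norm of an iterate in a run with exact $D$-averages. Contraction and $|\tilde b(0)|\le|y|+n\mu$ give
$$R\le1+3|y|+2n\mu+\sqrt{2h}\sum_{k\le L}|G_k|.$$
Since $|y|\le n\mu+|z|$, we have $\|R\|_2\le C\Lambda^{10}$.

The $D$-run is independent of the decoys. View it as a perturbation of the list run. Lemma 2, applied to each example and coordinate, gives $\|e_a\|_2\le C\Lambda^2\tau\|R\|_2$. By (10) and Lemmas 1 and 2,
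$$\|\hat\nu^D-\hat\nu^{\rm list}\|_2\le C\Lambda^3\tau\|R\|_2\le C\Lambda^{-3}.$$
Now condition on $\omega$, $y$ and the Gaussians of Predict. This fixes $\hat\nu^D$, while $\nu_\pi$ has conditional mean $\nu$. Hence
$$\|\hat\nu^D-\nu\|_2\le\|\hat\nu^D-\nu_\pi\|_2\le C\Lambda^{-2}.$$

Finally, view the oracle run as a perturbation of the $D$-run, and let $\kappa$ be their largest distance. Lemma 2 and (10) give $\kappa\le C\Lambda^2\tau(R+\kappa)$,ps so $\kappa\le C\Lambda^2\tau R$ for every valid oracle. Their outputs differ by at most $C\Lambda^3\tau R$. With $\bar R$ the average of $R$ over the runs, take
$$\Xi=|\hat\nu^D-\nu|+C\Lambda^3\tau\bar R.$$
Then $\|\Xi\|_2\le C\Lambda^{-2}\le\Lambda^{-1}$. ∎

### Proof of Corollary 1

Item 1 is Theorem 1. For the other items, implement its oracle on fresh examples with total failure probability $\alpha$.

- For local privacy, each user adds Laplace noise to the query value, and the results are averaged (Kasiviswanathan et al., 2011).
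- For replicability, use the replicable queries of Appendix A, share the simulator's coins, and take a union bound over the queries.
- For a noisy label $\ell$, average the unbiased estimator $[(1-\lambda)g(x,\ell)-\lambda g(x,1-\ell)]/(1-2\lambda)$. Noise tolerance of SQ algorithms is due to Kearns (1998).

The converse is the argument of Blum et al. (2005). Answer each query $g$ by summing $\mu g$ over $n_0$ fresh examples and dividing the noisy sum by $\mu n_0$. The variance is at most $1/n_0+1/(\mu n_0)^2$. By Chebyshev's inequality, $n_0$ can be taken polynomial in the number of queries, $1/\tau$, $1/\mu$ and $1/\alpha$. An inverse-polynomial $\mu$ then satisfies (1). ∎

### Proof of Corollary 2

Let $\mathsf f$ be a one-way permutation of $\{0,1\}^d$. On inputs $(a,l,x)\in\{0,1\}\times[d]\times\{0,1\}^d$, define
$$c_s(0,l,x)=s\cdot x\bmod2,\qquad c_s(1,l,x)=\mathsf f(s)_l.$$

*Item 1.* The probability of $a=1$, index $l$ and label $1$ is $\mathsf f(s)_l/(2d)$. So $d$ queries determine $\mathsf f(s)$, and hence $s$.

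*Item 2.* Discard $l$, and replace each example having $a=1$ by the zero vector with label $0$. Parities are properly PAC learnable in polynomial time with pure DP (Kasiviswanathan et al., 2011, Theorem 4.4). Every wrong parity has error $1/4$ on this distribution, so that learner recovers $s$.

*Item 3.* Suppose such an algorithm exists. Theorem 1 gives an efficient SQ learner that succeeds with probability at least $1/2$. We use it to invert $\mathsf f$.

Given $\mathsf f(s)$, we can sample the distribution $D_0$ that has correct labels when $a=1$ and uniform labels when $a=0$. Answer each query $g$ under $D_0$ to accuracy $\tau/2$ by sampling. The true expectation differs from the one under $D_0$ by $\frac12\mathbb E_x[g'(x)(-1)^{s\cdot x}]$, where
$$g'(x)=\tfrac12\,\mathbb E_l\big[g((0,l,x),0)-g((0,l,x),1)\big]$$
is efficiently computable. So an invalid answer implies that the Fourier coefficient of $g'$ at $s$ exceeds $\tau$ in absolute value. Likewise, if a hypothesis $H$ has error at most $1/8$, then $x\mapsto\mathbb E_l(-1)^{H(0,l,x)}$ has coefficient at least $1/2$ at $s$.

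Couple this execution with one whose oracle corrects invalid answers. With probability at least $1/2-o(1)$, either some answer is invalid or the hypothesis is accurate. Run the Goldreich–Levin algorithm on all these functions and test each candidate with $\mathsf f$. This recovers $s$ in polynomial time with constant probability, a contradiction. ∎

## C Related Works

We first discuss the power of private and gradient-based learners, and then the origins of our techniques.

### C.1 Statistical Queries in Private and Gradient-Based Learning

Blum et al. (2005) implemented SQ algorithms with noisy sums. Kasiviswanathan et al. (2011) proved that local privacy is equivalent to SQ learning. Their simulation needs each user's message to be private by itself. Splitting our noise among the users would multiply $\mu^2$ by $n$, so it does not apply here.

The closest work is that of Abbe et al. (2021), who compare gradient descent with SQ and PAC learning, both with and without time bounds. For batch size $b$, they leave open the range of rounding errors between roughly $1/b$ and $1/\sqrt b$. Theorem 1 treats Gaussian errors below the sampling error, with reuse of examples. It does not address their rounding model. Abbe and Sandon (2020) proved lower bounds with Gaussian noise for large, fresh batches.

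Cheu and Ullman (2021) proved lower bounds for pan-private and robust shuffle protocols, which see each example once. Their hybrid argument gives indistinguishability rather than a simulator.

Bun et al. (2023) converted private algorithms into replicable ones and showed that, under cryptographic assumptions, no such conversion is efficient in general. Corollary 1 gives an efficient conversion for Gaussian sums. Efficient replicability is strictly stronger than SQ learning, since it can learn parities (Noivirt et al., 2026).

### C.2 Sampling with Complex Weights

Complex Langevin dynamics is due to Parisi (1983) and Klauder (1983). Ganesan and Fredrickson (2001) used it to replace interacting particles by a field. Aarts et al. (2010) gave a formal correctness argument based on holomorphic observables and identified ways in which it can fail. Aarts et al. (2013) studied confinement to a strip in a one-variable model. Lemma 4 follows this line of reasoning and supplies nonasymptotic bounds for our high-dimensional posterior.

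Representing complex weights by positive measures on complex space appears in Salcedo (1997). Cancelling real Gaussian noise with imaginary Gaussian noise appears in Stefanski (1989). Our starting point $Z_J+\mathbf iG_0$ uses both ideas. Generating observations from their predicted means is the innovations method (Kailath, 1968), which also underlies algorithmic stochastic localization (El Alaoui et al., 2022).
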